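\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{informal}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}

\title{A Switching Proof of the Optimal Manipulability Bound\\ for Probabilistic Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the matches of a tournament have independent outcomes, and that each side of each match wins with probability at most $1/2+\eps$, where $\eps\in[0,1/2]$. Ding and Weinberg~\cite{DW21} proved that under Randomized Death Match or Randomized Single Elimination Bracket, two teams who fix their match raise their joint chance of winning by at most $\eps/3+2\eps^2/3$. They also proved that no Condorcet-consistent rule has a smaller guarantee.

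We give a short, self-contained proof of this theorem. One switching argument, applied to the matching of a single round, replaces their separate case analyses of the two rules. It never computes the probability of a pairing, so it covers every knockout rule whose rounds are uniformly random nonempty matchings, with sizes drawn according to the number of teams left.
\end{abstract}

\section{Introduction}

A tournament rule looks at the results of all matches among $n$ teams and names a champion, possibly at random. It is \emph{Condorcet-consistent} if a team that wins all of its matches is always named. Every such rule can be manipulated: in some tournament, two teams can reverse their own match and make it more likely that one of them is champion~\cite{APT09,AK10}. When all results are known in advance, the smallest achievable bound on this gain is $1/3$~\cite{SSW17}.

Ding and Weinberg~\cite{DW21} determined how the bound improves when results are uncertain. They showed that two natural rules are optimal at every level of uncertainty. Randomized Death Match (RDM) plays one uniformly random match at a time and discards the loser. Randomized Single Elimination Bracket (RSEB) plays a uniformly seeded bracket. This paper gives a simpler proof of their theorem.

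\subsection{Our Results: One Proof for Both Rules}

RDM and RSEB are both \emph{uniform knockout rules} (Definition~\ref{def:knockout}). In each round, such a rule chooses a positive number of matches, from a distribution that depends only on how many teams remain. It then plays a uniformly random matching of that size and eliminates the losers. Our proof uses nothing else about the two rules.

\begin{informal}[See Theorem~\ref{thm:main}]
Let $\eps\in[0,1/2]$, and consider tournaments with independent matches whose win probabilities all lie in $[1/2-\eps,1/2+\eps]$. Under any uniform knockout rule, including RDM and RSEB, a pair of teams gains at most $\eps/3+2\eps^2/3$ by fixing its match. Under any Condorcet-consistent rule, some pair gains at least this much in some such tournament on three teams.
\end{informal}

For RDM and RSEB this is the full main theorem of~\cite{DW21}. That paper also anticipated an extension to other rules whose rounds are matchings, and we obtain it for all uniform knockout rules.

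\subsection{Technical Highlights}

The bound is a product of three factors,
\[
\tfrac13\eps+\tfrac23\eps^2=\left(\tfrac12+\eps\right)\cdot 2\eps\cdot\tfrac13 .
\]
The colluders $u,v$ can shift the probability of their match by at most $1/2+\eps$. If the match is played, sending one of them onward rather than the other is worth at most $2\eps$. Finally, once all win probabilities have been pushed to $1/2\pm\eps$, the choice matters only if some remaining team has different odds against $u$ and $v$. We call such a team a \emph{separator}. The probability that $u$ meets $v$ while a separator remains is at most $1/3$.

The last factor carries most of the work in~\cite{DW21}. There, a recursive framework reduces it to estimates for one round, which are proved for each rule by cases on the number of separators. For RSEB, the third case splits further, and ends by enumerating eight configurations of five teams in an eight-slot bracket.

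We look instead at how the separators are placed in a matching that contains $uv$. Any other match $xy$ can be exchanged with $uv$ in two ways, giving $\{ux,vy\}$ or $\{vx,uy\}$, and a bye can be treated similarly. These exchanges produce equally likely matchings and can be undone. If all separators lie in one match or bye, both exchanges with it surely end the opportunity to manipulate. Otherwise two matches or byes contain a separator, and the two exchanges with each end the opportunity with probabilities summing to at least $1$. Either way, each meeting of $u$ and $v$ is offset twice, which gives $1/3$. The number of teams, the size of the round and the value of $\eps$ play no part.

We also dispense with the recursive framework and with a coupling lemma for anonymous rules used in~\cite{DW21}. The lower bound becomes a few lines once we track the team outside the coalition.

\subsection{Further Related Work}

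Several ingredients are due to~\cite{DW21}, and we reprove them here: the reduction to extreme probabilities, the role of separators, the \emph{gauntlet} argument for the factor $2\eps$, and the three-team example. The plan of offsetting one bad event by two good ones within a round is also theirs, as is the observation, for one or two separators, that it is good for all of them to play the colluders. Our contribution is the switching proof of Lemma~\ref{lem:switch} and the shorter argument around it.

The closest antecedent of that proof is in~\cite{SSW17}, which treats RSEB with deterministic results. It builds two injections with disjoint images by swapping subtrees of a whole bracket, and needs further nested swaps to make one of them invertible. Within a single round, invertibility is immediate. Switching two edges is itself a standard counting device for random graphs; see, e.g.,~\cite{MW90}. Knockout formats with a prescribed number of random matches in each round were studied, for other purposes, in~\cite{ACKPR17}.

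Later work considers larger coalitions~\cite{SWZZ20,DiW23,MSS24}, multiple prizes~\cite{DFRSW22}, and partially transferable utility~\cite{PSX24}. Ding, Li and Wang~\cite{DLW26} show by a short induction that a pair can multiply its winning probability under RDM by at most $3/2$. This recovers the bound $1/3$ for RDM, but it does not give the dependence on $\eps$, and they note that RSEB satisfies no multiplicative bound.

\subsection{Roadmap}

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:rules} defines the rules. Section~\ref{sec:key} proves the switching lemma. Section~\ref{sec:optimal} completes the proof of the theorem, and Section~\ref{sec:conclusion} concludes. No proof relies on an outside result.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tournament Rule Basics}

\begin{definition}[Tournaments and Rules]
A \emph{deterministic tournament} on a finite set of teams specifies a winner for each pair of teams. A \emph{tournament rule} $r$ assigns to each deterministic tournament $T$ a random champion. We write $r_i(T)$ for the probability that the champion is $i$, and $r_S(T):=\sum_{i\in S}r_i(T)$. The rule is \emph{Condorcet-consistent} if $r_i(T)=1$ whenever $i$ beats all other teams in $T$.
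\end{definition}

\subsection{Independent Probabilistic Tournaments}

Throughout, fix $\eps\in[0,1/2]$ and put
\[
a:=\tfrac12+\eps,\qquad b:=\tfrac12-\eps,\qquad\text{so that}\quad a+b=1\quad\text{and}\quad a-b=2\eps .
\]

\begin{definition}[$\eps$-Bounded Tournaments]
In an \emph{independent probabilistic tournament} $T$, team $i$ beats team $j$ with probability $p_{ij}=1-p_{ji}$, independently across matches. The quantities $r_i(T)$ and $r_S(T)$ then also average over the results. Let $\cT^\eps$ be the class of such tournaments, on any number of teams, with every $p_{ij}\in[b,a]$. Let $\cS^\eps$ be the subclass with every $p_{ij}\in\{b,a\}$.
\end{definition}

\begin{definition}[Manipulability]
A pair $S=\{u,v\}$ \emph{manipulates} $T$ by replacing $p_{uv}$ with any $p'_{uv}\in[0,1]$. If $T'$ is the resulting tournament, the pair's \emph{gain} is $r_S(T')-r_S(T)$. Let $\alpha_2^r(\cT^\eps)$ be the supremum of the gain over all $T\in\cT^\eps$, all pairs, and all manipulations. Let $\alpha_2(\cT^\eps)$ be the infimum of $\alpha_2^r(\cT^\eps)$ over Condorcet-consistent rules $r$.
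\end{definition}

In the terminology of earlier work, $r$ is $2$-SNM-$\alpha$ on $\cT^\eps$ when $\alpha_2^r(\cT^\eps)\le\alpha$.

\section{Uniform Knockout Rules}\label{sec:rules}

\begin{definition}[Uniform Knockout Rule]\label{def:knockout}
A \emph{uniform knockout rule} is given by a distribution $\mu_n$ on $\{1,\dots,\lfloor n/2\rfloor\}$ for each $n\ge2$. While $n\ge 2$ teams remain, it draws $m$ from $\mu_n$, draws a uniformly random matching $M$ of $m$ pairs of remaining teams, and eliminates the loser of each pair. Unmatched teams have a \emph{bye}. The last team left is the champion.
\end{definition}

Such a rule is Condorcet-consistent, because a team that beats everyone is never eliminated. It also never plays a match twice. So in an independent probabilistic tournament, we may draw each result at the moment the match is played.

\begin{definition}[RDM and RSEB]
In each round, \emph{Randomized Death Match} plays one uniformly random pair of the $n$ remaining teams. In each round, \emph{Randomized Single Elimination Bracket} adds $2^{\lceil\log_2 n\rceil}-n$ dummies, who lose to all real teams, and plays a uniformly random perfect matching. Both rules continue with the real teams that did not lose.\footnote{This is the form of RSEB used in~\cite{DW21}. It agrees with seeding one bracket of size $N=2^{\lceil\log_2n\rceil}$ at the start. Indeed, the number of real survivors of the first round lies in $(N/4,N/2]$, so they are padded to exactly $N/2$ slots, and in a uniform bracket the first-round winners are again uniformly seeded.}
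\end{definition}

Both are uniform knockout rules. For RDM, take $m=1$. For RSEB, regard a match against a dummy as a bye. Real teams outnumber dummies, so at least one match is between real teams. Given the number of such matches, they form a uniformly random matching by symmetry.

\section{Key Lemma: Switching One Round}\label{sec:key}

Fix a uniform knockout rule, a tournament $T\in\cS^\eps$, and a pair $S=\{u,v\}$.

\begin{definition}[Separator]
A team $x\notin S$ is a \emph{separator} if $p_{xu}\ne p_{xv}$. In that case the two probabilities are $a$ and $b$ in some order, so $p_{xu}+p_{xv}=1$.
\end{definition}

\begin{definition}[Open and Closing Rounds]
A round is \emph{open} if $u$, $v$ and at least one separator are all present when it starts. An open round is \emph{closing} if this is no longer so when it ends. Let $B$ be the event that $u$ plays $v$ in an open round.
\end{definition}

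Eliminated teams never return, so at most one round is closing.

\begin{lemma}\label{lem:switch}
$\Pr[B]\le 1/3$.
\end{lemma}

\begin{proof}
Condition on any history that leads to an open round. For a matching $M$ of the remaining teams, let $c(M)$ be the probability that the round is closing if $M$ is drawn.

Suppose $uv\in M$, so that $c(M)=1$. Divide the other remaining teams into \emph{cells}: each pair of $M$ is a cell, and each team with a bye is a cell. Every cell gives two \emph{switches} of $M$:
\[
\begin{array}{lllll}
\text{cell }\{x,y\}: & \text{replace } uv,\,xy & \text{by } ux,\,vy & \text{or} & \text{by } vx,\,uy;\\[2pt]
\text{cell }\{x\}: & \text{replace } uv & \text{by } ux & \text{or} & \text{by } vx.
\end{array}
\]
A switch has the same size as $M$, so it is equally likely to be drawn. It does not contain $uv$. It also determines the cell, which is the set of opponents of $u$ and $v$, and hence it determines $M$. So the matchings containing $uv$, together with all of their switches, are pairwise distinct.

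We claim that $c$ sums to at least $2$ over the switches of $M$. The round is open, so some cell contains a separator.
\begin{itemize}
\item \emph{Exactly one cell does.} In both of its switches, every remaining separator plays $u$ or $v$. Either a member of $S$ loses or all the separators lose, so both switches have $c=1$.
\item \emph{At least two cells do.} Take such a cell and a separator $x$ in it. Then $x$ plays $u$ in one switch and $v$ in the other, and a win by $x$ closes the round. So each such cell contributes at least $p_{xu}+p_{xv}=1$.
\end{itemize}
This proves the claim. Conditioned on the history, we therefore have
\[
\Pr[\text{the round is closing}]=\sum_{M}\Pr[M]\,c(M)\ \ge\ \sum_{M\ni uv}\Pr[M]\,(1+2)=3\Pr[u\text{ plays }v\text{ in this round}].
\]
Averaging over histories and summing over rounds gives $3\Pr[B]\le\E[\text{number of closing rounds}]\le1$.
\end{proof}

\section{Optimal Bounds for Independent Probabilistic Tournaments}\label{sec:optimal}

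We begin with the lower bound, using the example of~\cite{DW21}.

\begin{lemma}\label{lem:lower}
Every Condorcet-consistent rule $r$ has $\alpha_2^r(\cT^\eps)\ge 2a\eps/3$.
\end{lemma}

\begin{proof}
Let $T$ have three teams, with $p_{uv}=p_{vw}=p_{wu}=a$. Let $C$ be the deterministic cycle in which all three of these matches go the other way. Suppose $u$ throws its match to $v$. Then either $v$ is undefeated (probability $a$), or $w$ is undefeated (probability $ab$), or the outcome is $C$ (probability $b^2$). The pair gains whatever $w$ loses, namely
\[
r_w(T)-ab-b^2r_w(C).
\]
Rotating the teams gives the same formula for the other two pairs, with the same $C$. The three gains therefore sum to $1-3ab-b^2=a^2-ab=2a\eps$, and one of them is at least $2a\eps/3$.
\end{proof}

\subsection{Gauntlets: The Value of Choosing Who Advances}

For a pair $S=\{u,v\}$, let $\Delta(T)$ be the value of $r_S$ when $p_{uv}$ is set to $1$, minus its value when $p_{uv}$ is set to $0$. Neither $\Delta(T)$ nor $\Pr[B]$ depends on $p_{uv}$. The next lemma is the gauntlet argument of~\cite{DW21}, applied once to the whole run.

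\begin{lemma}\label{lem:gauntlet}
For a uniform knockout rule and $T\in\cS^\eps$, we have $|\Delta(T)|\le2\eps\Pr[B]$.
\end{lemma}

\begin{proof}
For $z\in S$ and a set $A$ of teams outside $S$, let $f_z(A)$ be the probability that $z$ is champion when the rule is run on $A\cup\{z\}$. The result between $u$ and $v$ is irrelevant unless they play. If they do, let $A$ be the set of teams outside $S$ that survive that round. Since the round is a matching, $A$ does not depend on which of the two wins. Hence
\begin{equation}\label{eq:delta}
\Delta(T)=\E\big[\mathbf 1\{u\text{ plays }v\}\cdot\big(f_u(A)-f_v(A)\big)\big].
\end{equation}

Fix $A$. Run the rule on $A$ together with a placeholder that wins all its matches, and let $G\subseteq A$ be the random set of the placeholder's opponents (its \emph{gauntlet}). The rule ignores names, so either $z\in S$ can take the placeholder's position. It is then champion exactly when it beats all of $G$, and its results are independent of $G$. Thus
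\[
f_z(A)=\E\prod_{x\in G}p_{zx}\qquad\text{for both }z\in S .
\]
If $A$ has no separator, the two products are equal, so only the event $B$ contributes to~\eqref{eq:delta}. In any case both products lie in $[b^g,a^g]$, where $g=|G|$. They agree if $g=0$, and otherwise differ by at most
\[
a^g-b^g=(a-b)\sum_{i=0}^{g-1}a^ib^{g-1-i}\le(a-b)(a+b)^{g-1}=2\eps. \qedhere
\]
\end{proof}

\subsection{RDM, RSEB, and All Uniform Knockout Rules}

\begin{theorem}\label{thm:main}
For every $\eps\in[0,1/2]$ and every uniform knockout rule $r$, in particular for RDM and RSEB,
\[
\alpha_2^r(\cT^\eps)=\alpha_2(\cT^\eps)=\tfrac13\eps+\tfrac23\eps^2 .
\]
\end{theorem}

\begin{proof}
Fix a set of teams and a pair $S=\{u,v\}$. Lemmas~\ref{lem:switch} and~\ref{lem:gauntlet} give $|\Delta(T)|\le2\eps/3$ for all $T\in\cS^\eps$. By independence, $r_S$ is affine in the probability of each match separately, and so is $\Delta$. We can therefore move these probabilities one at a time to an endpoint of $[b,a]$ without decreasing $|\Delta|$. So the same bound holds for all $T\in\cT^\eps$.

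Now let $S$ manipulate $T\in\cT^\eps$ into $T'$. Since $r_S$ is affine in $p_{uv}$, and $p_{uv}\in[b,a]$,
\[
r_S(T')-r_S(T)=(p'_{uv}-p_{uv})\,\Delta(T)\le a\cdot\frac{2\eps}{3}.
\]
As $r$ is Condorcet-consistent, Lemma~\ref{lem:lower} gives $2a\eps/3\le\alpha_2(\cT^\eps)\le\alpha_2^r(\cT^\eps)\le2a\eps/3$. Finally, $2a\eps/3=\eps/3+2\eps^2/3$.
\end{proof}

Taking $\eps=1/2$ recovers the deterministic bound of $1/3$ for RSEB~\cite{SSW17} and for RDM~\cite{DW21}.

\section{Conclusion and Open Problems}\label{sec:conclusion}

RDM and RSEB are optimal for the same reason: in each round, matchings of equal size are equally likely. Switching then offsets every relevant meeting of the colluders twice, however many matches the round contains.

The proof uses that each round is a matching. It therefore does not address Randomized King of the Hill~\cite{SWZZ20}, whose behavior on $\cT^\eps$ was left open in~\cite{DW21}. It also uses independence of the results. Finally, it would be interesting to know whether switchings give sharp bounds for three or more colluders, where the known tight analysis of RDM~\cite{DiW23} needs substantial case work.

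\end{document}
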